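# Krylov Subsampling for Functional Linear Regression: Upper and Lower Bounds on the Subsample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functional linear regression is commonly fitted on the leading functional principal components. Subsampling schemes that work by preserving the principal subspace come with sizes quadratic in the inverse relative eigengap $G$ and in the inverse accuracy $1/\epsilon$. We show that the subspace need not be preserved. Every dataset has a nonnegatively weighted subsample of size $O(d\log(2G)\log(1/\epsilon))$ whose estimator, truncated at the same eigenvalue threshold, reproduces the full sample fitted values up to $\epsilon$ times the norm of the response. Here $d$ is the effective dimension at the level $\epsilon$ times the eigengap, and it is at most the rank. The subsample is computed from the full data, including the responses. For data of rank at most $d$ and subsamples that preserve the mean curve, the optimal worst-case size is of order $d\min\{d,\log G\log(1/\epsilon)\}$ whenever $G\ge4$ and $\epsilon\le(\log G)^{-7}$. In contrast, once $d$, $G$ and $1/\epsilon$ exceed an absolute constant, every design whose weights ignore the responses needs at least of order $d\min\{d,G^2/\epsilon^2\}$ curves in the worst case.

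## 1. Introduction

Spectroscopic surveys, imaging studies and metering networks record curves by the million. One way to handle such a collection is to keep a small weighted subsample and analyze it in place of the whole. For least squares and ridge regression, the number of observations that must be kept is well understood (Boutsidis et al., 2013; Chen and Price, 2019; Kacham and Woodruff, 2020). The standard estimator for functional linear regression (FLR) is more delicate. It uses the leading functional principal components and discards the rest (Hall and Horowitz, 2007), so it is sensitive to the eigengap at the truncation point.

He and Yan (2021) subsample for FLR by protecting the functional principal subspace. Mor-Yosef and Avron (2019) analyze sketches for multivariate principal component regression in a similar way. The present work asks how many curves the FLR estimator needs, and whether the principal subspace is the right object to protect.

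### 1.1. Review of Principal Subspace Sampling

Let $x_1,\dots,x_N$ be curves in a real Hilbert space and let $Y_1,\dots,Y_N$ be scalar responses, both centered. The data are fixed and otherwise arbitrary. Put
$$
\widehat{\mathcal C}=\frac1N\sum_n x_n\otimes x_n=\sum_r\lambda_r\,\theta_r\otimes\theta_r,\qquad \hat z=\frac1N\sum_nY_nx_n,\qquad \|Y\|_N^2=\frac1N\sum_nY_n^2,
$$
where $\lambda_1\ge\lambda_2\ge\cdots$. For a threshold $\tau>0$, let $f_\tau(\lambda)=\lambda^{-1}\mathbf 1\{\lambda>\tau\}$. The full sample estimator is $\widehat\Psi_\tau=f_\tau(\widehat{\mathcal C})\hat z$. We write $\widehat\Psi$ for the estimator that retains exactly $R$ components, and $\widehat P_R$ for the projection onto their span. The relevant spectral parameters are
$$
g_R=\lambda_R-\lambda_{R+1},\qquad G_R=\lambda_R/g_R,\qquad \Delta_R=\sum_{r>R}\lambda_r/\lambda_{R+1},
$$
with $\Delta_R=0$ if $\lambda_{R+1}=0$.

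A *subsample* is a weight vector $w\in[0,\infty)^N$, and its *size* is the number of nonzero weights. It defines
$$
\widetilde{\mathcal C}=\sum_nw_n\,x_n\otimes x_n,\qquad \tilde z=\sum_nw_nY_nx_n,\qquad \widetilde\Psi_\tau=f_\tau(\widetilde{\mathcal C})\tilde z,\qquad \widetilde P_\tau=\mathbf 1_{(\tau,\infty)}(\widetilde{\mathcal C}).
$$
Accuracy is measured by the fitted values on all $N$ curves. With $\|u\|_{\rm fit}^2=N^{-1}\sum_n\langle x_n,u\rangle^2$, the goal is
$$
\|\widetilde\Psi_\tau-\widehat\Psi\|_{\rm fit}\le\epsilon\|Y\|_N. \tag{1.1}
$$

He and Yan (2021) draw curves independently with their functional principal subspace sampling (FunPrinSS) probability, and they retain $R$ components of the subsample. Their guarantee for an error of this size asks for a number of draws of order at least
$$
G_R^2(R+\Delta_R)^2/\epsilon^2. \tag{1.2}
$$
Ridge leverage sampling (Cohen et al., 2017) and spectral sparsification (Batson et al., 2012; Cohen et al., 2016) have a better dependence on the dimension. Combined with eigenvector perturbation bounds, however, they still lead to the factor $G_R^2/\epsilon^2$. For data of rank $d$, Carathéodory's theorem avoids this factor, but it uses of order $d^2$ curves (Maalouf et al., 2019).

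### 1.2. Limitation of Preserving the Subspace

Consider a toy example in $\mathbb R^d$. Suppose that $\widehat{\mathcal C}$ has the eigenvalues $1+\gamma$ and $1-\gamma$, each with multiplicity $R=d/2$, and that $Y_n=\langle x_n,\Psi\rangle$. Split $\Psi=\Psi_++\Psi_-$ along the two eigenspaces, so that $\widehat\Psi=\Psi_+$. The requirements
$$
\widetilde{\mathcal C}\Psi_+=(1+\gamma)\Psi_+,\qquad \widetilde{\mathcal C}\Psi_-=(1-\gamma)\Psi_-
$$
are $2d$ linear equations in $w$, and the uniform weights satisfy them. By Carathéodory's theorem, they have a nonnegative solution of size at most $2d$. This subsample gives $\widetilde\Psi_1=\widehat\Psi$ exactly, however small $\gamma$ is.

Nothing is required of the other eigenvectors of $\widetilde{\mathcal C}$. Indeed, the proof of Theorem 11 constructs datasets of this type whose principal subspace cannot be recovered from fewer than of order $d^2$ weighted curves. The regression estimator can therefore be much cheaper than the subspace through which it is defined. For a general spectrum, however, the same exact argument needs one vector equation for every distinct eigenvalue, and the count returns to $d^2$.

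### 1.3. Contributions of This Work

We show that logarithmically many vector equations suffice for every spectrum, and we prove two lower bounds. Let
$$
\mathcal N(\mu)=\sum_r\frac{\lambda_r}{\lambda_r+\mu}
$$
denote the effective dimension at level $\mu$.

1. **Upper bound.** Every dataset admits a subsample satisfying (1.1) of size $O(\mathcal N(\epsilon g_R)\log(2G_R)\log(1/\epsilon))$; see Corollary 6. For a given rank, the dependence on $G_R$ and $1/\epsilon$ drops from quadratic to logarithmic. The subsample uses the same threshold as the full sample, but it may retain a different number of components.

2. **Optimality.** For data of rank at most $d$ with $G_R\le G$, and subsamples that preserve the mean curve, the optimal worst-case size is of order
$$d\min\{d,\ \log G\,\log(1/\epsilon)\}$$
when $G\ge4$ and $\epsilon\le(\log G)^{-7}$; see Theorem 10. The product of the two logarithms is thus necessary in this setting, although the estimator has only $d$ coordinates.

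3. **The role of the responses.** For sufficiently large $d$, $G$ and $1/\epsilon$, every design that chooses its weights from the curves alone needs at least of order $d\min\{d,G^2/\epsilon^2\}$ curves on some dataset; see Theorem 11. This covers FunPrinSS and all dependent or biased designs of this kind.

Throughout, $c$ and $K$ are positive absolute constants that may change from line to line. We write $|\cdot|$ for the Euclidean norm. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm. A subsample is called *balanced* if
$$
\sum_nw_n=1,\qquad \sum_nw_nx_n=0,\qquad \sum_nw_nY_n=0.
$$

Section 2 constructs the subsample and Section 3 states its guarantees. Section 4 gives the lower bounds. Appendix A describes the earlier ideas on which the arguments draw, and the remaining appendices contain the proofs.

## 2. Krylov Subsampling for FLR

The results that refer to a fixed number of components use the following condition.

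**Condition 1.** The eigenvalues satisfy $\lambda_R>\lambda_{R+1}$.

In this section, the curves are rescaled so that the threshold is $\tau=1$.

### 2.1. Krylov Equations

Let $\Phi$ be a combination of eigenfunctions of $\widehat{\mathcal C}$ that lie above the threshold. We want a few linear equations in $w$ which force $\Phi$ to lie almost above the threshold for $\widetilde{\mathcal C}$ too.

Write $\Phi=q(\widehat{\mathcal C})v$ for a polynomial $q$ of degree $m$. Require the two covariance operators to agree on the Krylov space spanned by $v,\widehat{\mathcal C}v,\dots,\widehat{\mathcal C}^{m-1}v$. If a second polynomial $p$ of degree at most $m$ satisfies $|q|\le|p|$ on $[0,1]$, then
$$
\|(I-\widetilde P_1)\Phi\|\le\|p(\widetilde{\mathcal C})v\|=\|(p/q)(\widehat{\mathcal C})\Phi\|.
$$
The right side involves only the spectrum of the full sample. In particular, the subsample does not need an eigengap of its own. The next lemma supplies suitable polynomials.

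**Lemma 2.** *For $\gamma,\epsilon\in(0,1/2]$, there are real polynomials $p_\pm,q_\pm$ of degree at most $m$, where $m\le K\log(1/\gamma)\log(1/\epsilon)$, with the following properties.*

- *On $[1+\gamma,\infty)$, $q_+\ne0$ and $|p_+|\le\epsilon|q_+|$. On $[0,1+\gamma/2]$, $|q_+|\le|p_+|$.*
- *On $[0,1-\gamma]$, $q_-\ne0$ and $|p_-|\le\epsilon|q_-|$. On $[1-\gamma/2,\infty)$, $|q_-|\le|p_-|$.*

### 2.2. Construction of the Subsample

In a function space, one vector equation can consist of very many scalar equations. We therefore impose the Krylov equations only on the leading eigenfunctions. The remaining directions are controlled by a spectral approximation of constant accuracy.

**Lemma 3.** *Let $k\ge1$. Let $a_1,\dots,a_N$ be elements of a Hilbert space with $\|\sum_na_n\otimes a_n\|\le1$ and $\sum_n\|a_n\|^2\le k$. Consider at most $k$ linear equations on $\mathbb R^N$ that are satisfied by the all-ones vector. These equations have a solution $s\in[0,\infty)^N$ with at most $Kk$ nonzero entries and*
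$$
\Big\|\sum_n(s_n-1)\,a_n\otimes a_n\Big\|\le\frac14.
$$

**Algorithm 1 (Krylov subsampling).**

*Input:* the data, rescaled so that $\tau=1$; parameters $\gamma,\epsilon\in(0,1/2]$; any auxiliary variables whose means are to be preserved.

1. Set $\mu=\epsilon\gamma$, $P=\mathbf 1_{(\mu,\infty)}(\widehat{\mathcal C})$ and $\Phi=f_\mu(\widehat{\mathcal C})\hat z$.
2. Split $\Phi=\Phi_++\Phi_0+\Phi_-$ according to the eigenvalue ranges $[1+\gamma,\infty)$, $(1-\gamma,1+\gamma)$ and $(\mu,1-\gamma]$.
3. Set $v_\pm=q_\pm(\widehat{\mathcal C})^{-1}\Phi_\pm$, with each inverse taken on the corresponding range. Let
$$\mathcal K=\operatorname{span}\{\Phi,\ \widehat{\mathcal C}^jv_+,\ \widehat{\mathcal C}^jv_-:0\le j<m\}.$$
4. Apply Lemma 3 to $a_n=N^{-1/2}(\widehat{\mathcal C}+\mu I)^{-1/2}x_n$ and return $w=s/N$. The equations imposed are the preservation of the auxiliary means and
$$
P(\widetilde{\mathcal C}-\widehat{\mathcal C})u=0\ \ (u\in\mathcal K),\qquad P\tilde z=P\hat z,\qquad \sum_nw_nY_n^2=\|Y\|_N^2. \tag{2.1}
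$$

**Remark 4.** Algorithm 1 is deterministic. It takes polynomial time in real arithmetic with exact inner products and eigendecompositions. Because it starts from the full sample decomposition, it does not speed up the first fit of the model. Its output is a small set of original observations from which the fit can be reproduced.

## 3. Theoretical Analysis of Krylov Subsampling

### 3.1. Main Results

The general bound assumes no eigengap. It involves instead the part of the response carried by the components near the threshold,
$$
\omega(\tau,\gamma)^2=\sum_{r:\,|\lambda_r-\tau|<\gamma\tau}\frac{\langle\hat z,\theta_r\rangle^2}{\lambda_r}.
$$
By Bessel's inequality, the same sum over all positive eigenvalues is at most $\|Y\|_N^2$.

**Theorem 5.** *Let $\tau>0$ and $\gamma,\epsilon\in(0,1/2]$, and let $d\ge\mathcal N(\epsilon\gamma\tau)$ be a positive integer. Algorithm 1, run with $\epsilon/37$ in place of $\epsilon$, returns a subsample of size at most*
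$$
Kd\min\{d,\ \log(1/\gamma)\log(1/\epsilon)\}
$$
*such that*
$$
\|\widetilde\Psi_\tau-\widehat\Psi_\tau\|_{\rm fit}\le\epsilon\|Y\|_N+4\,\omega(\tau,\gamma).
$$
*The subsample can also be required to preserve the means of any $d+2$ scalar variables.*

Under Condition 1, take $\tau=(\lambda_R+\lambda_{R+1})/2$ and $\gamma=1/(2G_R)$. Then $g_R/4\le\gamma\tau\le g_R/2$. It follows that $\omega(\tau,\gamma)=0$ and $\mathcal N(\epsilon\gamma\tau)\le4\mathcal N(\epsilon g_R)$, which proves the next statement.

**Corollary 6.** *Assume Condition 1 and let $\epsilon\in(0,1/2]$. For every integer $d\ge\mathcal N(\epsilon g_R)$, there is a subsample of size at most*
$$
Kd\min\{d,\ \log(2G_R)\log(1/\epsilon)\}
$$
*that satisfies (1.1) with $\tau=(\lambda_R+\lambda_{R+1})/2$. If $\widehat{\mathcal C}$ has rank at most $d$, the subsample can be taken to be balanced.*

The ratio $\lambda_1/\lambda_R$ does not enter the bound. For data of very large rank, the effective dimension still grows as $\epsilon g_R$ decreases, but one always has
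$$
\mathcal N(\epsilon g_R)\le R+G_R\Delta_R/\epsilon.
$$
Hence the size never exceeds (1.2) by more than a constant factor. Suppose, for example, that the nonzero eigenvalues are $\lambda_r=r^{-\alpha}$ with a fixed $\alpha>1$, and that $R$ is below the rank. Then the size is
$$
O\big(R^{1+1/\alpha}\epsilon^{-1/\alpha}\log(2R)\log(1/\epsilon)\big),
$$
whereas (1.2) is of order $R^4/\epsilon^2$.

### 3.2. Choice of the Threshold

For most thresholds, the eigengap disappears from the bound.

**Corollary 7.** *Let $\tau_0>0$ and $\epsilon\in(0,1/2]$. For every $\tau\in[\tau_0,2\tau_0]$ outside a set of Lebesgue measure at most $\epsilon\tau_0$, there is a subsample, depending on $\tau$, of size at most $K\{1+\mathcal N(\epsilon^4\tau_0)\}\log^2(1/\epsilon)$ with $\|\widetilde\Psi_\tau-\widehat\Psi_\tau\|_{\rm fit}\le2\epsilon\|Y\|_N$.*

*Proof.* Let $\tau$ be uniform on $[\tau_0,2\tau_0]$. Each event $|\lambda_r-\tau|<\gamma\tau$ has probability at most $4\gamma$, so $\mathbb E\,\omega(\tau,\gamma)^2\le4\gamma\|Y\|_N^2$. Take $\gamma=\epsilon^3/64$. By Markov's inequality, $4\omega(\tau,\gamma)\le\epsilon\|Y\|_N$ with probability at least $1-\epsilon$. Now apply Theorem 5. $\square$

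These results keep the threshold and let the number of components vary. The logarithmic bound is false if the subsample must retain exactly $R$ components.

**Proposition 8.** *For every $m\ge3$, there is a dataset of rank $m+1$ with $R=1$ and $G_R=8m^2+1$ that has the following property. If a subsample estimator with exactly one component satisfies (1.1) with $\epsilon^2=1/(8m^2)$, then the subsample has size at least $\binom m2$.*

For the same dataset and accuracy, Corollary 6 uses $O(m\log^2m)$ curves.

## 4. Lower Bounds on the Subsample Size

### 4.1. Optimality among Balanced Subsamples

Condition (1.1) concerns a single vector, so the $m$ Krylov equations might appear to be an artifact of our construction. The following inequality shows that accuracy on one vector can force accuracy on a whole rational Krylov space.

**Lemma 9.** *Let $A$ and $\Gamma$ be real symmetric matrices of the same size, and put*
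$$
H=\begin{pmatrix}A&\Gamma\\ \Gamma&0\end{pmatrix}.
$$
*Let $U$ be an orthogonal matrix that commutes with $H$. For every unit vector $y$ and every $t>0$,*
$$
\big|A\,t\Gamma(\Gamma^2+t^2I)^{-1}y\big|^2\le2\,(\|H\|^2+t^2)\,\big|U(y,0)-(0,y)\big|.
$$

In our application, $A$ is the covariance error of the subsample, and the last factor is comparable to the regression error. The zero block in $H$ comes from preserving the mean curve.

Let $C^*(d,G,\epsilon)$ be the smallest $C$ with the following property. For every dataset of rank at most $d$, and every $R$ satisfying Condition 1 with $G_R\le G$, some balanced subsample of size at most $C$ satisfies (1.1) for some $\tau>0$.

**Theorem 10.** *For all $d\ge1$, $G\ge4$ and $\epsilon\in(0,1/2]$,*
$$
c\,d\min\{d,\ \log G\log(1/\epsilon),\ \epsilon^{-1/6}\}\ \le\ C^*(d,G,\epsilon)\ \le\ Kd\min\{d,\ \log G\log(1/\epsilon)\}.
$$
*In particular, if $\epsilon\le(\log G)^{-7}$, then $C^*(d,G,\epsilon)$ equals $d\min\{d,\log G\log(1/\epsilon)\}$ up to absolute constants.*

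The datasets in the lower bound have noiseless responses, and all their nonzero eigenvalues lie in $[1/2,3/2]$.

### 4.2. Designs That Ignore the Responses

The next result allows arbitrary nonnegative weights, balanced or not.

**Theorem 11.** *There are absolute constants $c,K>0$ such that, whenever $\min\{d,G,1/\epsilon\}\ge K$, there exist centered curves of rank at most $d$ and an index $R$ with $G_R\le G$ for which the following hold. Put $C=c\,d\min\{d,G^2/\epsilon^2\}$.*

1. *Every subsample of size at most $C$ satisfies $\|\widetilde P_\tau-\widehat P_R\|>\epsilon$ for all $\tau>0$.*
2. *Consider any random subsample of size at most $C$ whose distribution depends only on the curves. There is a $\Psi$ such that, for the responses $Y_n=\langle x_n,\Psi\rangle$, with probability at least $0.9$ the bound (1.1) fails for all $\tau>0$.*

Thus no improved sampling probability based on the curves alone can remove the factor $G_R^2/\epsilon^2$ from (1.2). For ordinary least squares, by contrast, linearly many observations chosen without the responses give any fixed accuracy (Chen and Price, 2019).

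**Remark 12.** Two questions remain open. The sharp lower bound in Theorem 10 uses balance; for unbalanced weights that depend on the responses, we prove only a lower bound of order $d$. We also do not know whether the factor $\log G$ is needed when $\epsilon$ is fixed and $G\to\infty$.

## Appendix A. Comparison with Methods in the Multivariate Context

Preserving prescribed weighted means is the calibration principle of survey sampling (Deville and Särndal, 1992). Spectral sparsification with exact linear constraints was developed by Jambulapati et al. (2024) and Lau et al. (2024), building on Reis and Rothvoss (2020); see also Friedland (2026). Lemma 3 is a short deduction from that work. It replaces the dimension by a trace, as Cohen et al. (2016) do without constraints.

The identity used in Section 2.1 is the exactness property of rational Krylov methods (Güttel, 2013). The geometric nodes in Lemma 2 go back to Newman (1964), and the order of the degree is that of Zolotarev's problem (see Beckermann and Townsend, 2017). Frostig et al. (2016) and Jin and Sidford (2019) approximate the step function in order to compute principal component regression quickly. Here such approximations determine which moments a subsample should preserve.

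The proof of Lemma 9 adapts the resolvent treatment of equality in operator Jensen inequalities (Petz, 2003). The sign pattern count behind Theorem 11 follows Warren (1968) and Srebro et al. (2005).

## Appendix B. Proofs for Section 2

### B.1. Proof of Lemma 2

Let $J=\lceil\log_2(3/\gamma)\rceil$ and $k=\lceil\log_3(1/\epsilon)\rceil$. Define
$$
p(t,s)=\prod_{j=0}^J(t-2^{-j}s)^k,\qquad q(t,s)=\prod_{j=0}^J(t+2^{-j}s)^k.
$$
If $t\le0\le s$, then $|q|\le|p|$. If $s>0$ and $t/s\in[\gamma/3,1]$, then $q>0$ and every ratio $|t-2^{-j}s|/(t+2^{-j}s)$ is at most one. For some $j$ we have $2^{-j}\le t/s\le2^{1-j}$, and that ratio is at most $1/3$. Hence $|p|\le\epsilon q$.

Substitute $(t,s)=(\lambda-1-\gamma/2,\ \lambda)$ to obtain $p_+,q_+$. Substitute $(t,s)=(1-\gamma/2-\lambda,\ 1)$ to obtain $p_-,q_-$. The degrees are at most $m=(J+1)k$. $\square$

### B.2. Proof of Lemma 3

We use the following case of Theorem 1.1 in Lau et al. (2024).

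> Let $A_1,\dots,A_M$ be positive semidefinite $j\times j$ matrices with $j\le M$ and $\sum_iA_i\preceq I$. Let $\mathcal L\subset\mathbb R^M$ be a subspace of dimension at least $4M/5$. One can find in deterministic polynomial time a vector $\chi\in\mathcal L\cap[-1,1]^M$ with at least $c_0M$ entries equal to $\pm1$ and with $\|\sum_i\chi_iA_i\|\le16\sqrt{j/M}$. Here $c_0>0$ is absolute.

Start from $s=\mathbf 1$, and add to the given equations the preservation of $\sum_ns_n\|a_n\|^2$. Suppose that the current $s$ has $M\ge K_0k$ nonzero entries, where $K_0\ge10$ is a large absolute constant. Suppose also that $V=\sum_ns_na_n\otimes a_n$ has norm at most $2$.

Let $j=\lceil\sqrt{kM}\rceil$, and let $\Pi$ project onto the $j$ leading eigenvectors of $V$, or onto the whole space if its dimension is smaller. Since $\operatorname{tr}V\le k$, we have $\|V(I-\Pi)\|\le k/j$.

Apply the cited theorem to $A_n=\frac12s_n\,\Pi a_n\otimes\Pi a_n$, with $n$ in the support of $s$. Take for $\mathcal L$ the vectors $\chi$ for which the update $s_n\mapsto s_n(1+\chi_n)$ preserves all the equations. Its codimension is at most $k+1\le M/5$. After changing the sign of $\chi$ if necessary, the update removes at least $c_0M/2$ entries.

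The change $F=\sum_ns_n\chi_na_n\otimes a_n$ satisfies $|\langle u,Fv\rangle|\le\|V^{1/2}u\|\,\|V^{1/2}v\|$ by Cauchy–Schwarz. Therefore
$$
\|F\|\le\|\Pi F\Pi\|+2\|F(I-\Pi)\|\le32\sqrt{j/M}+2\sqrt{2k/j}\le50(k/M)^{1/4}.
$$
Repeat until $M<K_0k$. The successive values of $M$ decrease geometrically, so the errors sum to at most $1/4$ when $K_0$ is large enough. This also maintains $\|V\|\le2$ at every step. $\square$

## Appendix C. Proofs for Section 3

### C.1. Proof of Theorem 5

Rescale so that $\tau=1$. If $Y=0$, both estimators vanish and only the size needs to be checked. Otherwise, rescale so that $\|Y\|_N=1$. Write $\omega=\omega(1,\gamma)$.

We show that Algorithm 1 with parameter $\epsilon$ has error at most $37\epsilon+4\omega$. The theorem then follows because $\mathcal N(\mu/37)\le37\mathcal N(\mu)$.

**Size.** The projection $P$ has rank at most $2\mathcal N(\mu)\le2d$, and $\mathcal K$ lies in its range. Hence Step 4 imposes at most $2d\min\{2d,2m+1\}+3d+3$ equations. Also $\sum_n\|a_n\|^2=\mathcal N(\mu)$ and $\|\sum_na_n\otimes a_n\|\le1$. Lemmas 2 and 3 give the stated size, together with
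$$
\pm(\widetilde{\mathcal C}-\widehat{\mathcal C})\preceq\tfrac14(\widehat{\mathcal C}+\mu I).
$$

**Passing to the sample space.** Define $Tu=(\sqrt{w_n}\langle x_n,u\rangle)_n$ and $y=(\sqrt{w_n}Y_n)_n$. Then $|y|=1$ by (2.1). Put
$$
Q=I-P,\qquad B=TP,\qquad W=TT^*,\qquad W_0=BB^*.
$$
The spectral approximation gives
$$
\tfrac12\|u\|_{\rm fit}^2\le|Bu|^2\le\tfrac32\|u\|_{\rm fit}^2\quad(u\in\operatorname{ran}P),\qquad \|W-W_0\|=\|TQ\|^2\le2\mu. \tag{C.1}
$$
With $\Pi=\mathbf 1_{(1,\infty)}(W)$, we have $\widetilde\Psi_1=T^*f_1(W)y$ and $T\widetilde\Psi_1=\Pi y$.

**Using the Krylov equations.** By (2.1), $B^*Bu=\widehat{\mathcal C}u$ for $u\in\mathcal K$. Induction on the degree shows that every polynomial $\pi$ of degree at most $m$ satisfies
$$
\pi(W_0)Bv_\pm=B\pi(\widehat{\mathcal C})v_\pm.
$$
In particular, $B\Phi_\pm=q_\pm(W_0)Bv_\pm$. Since $\|\Phi_\pm\|_{\rm fit}\le1$, Lemma 2 and (C.1) yield
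$$
\big|\mathbf 1_{[0,1+\gamma/2]}(W_0)B\Phi_+\big|\le|p_+(W_0)Bv_+|=\big|B(p_+/q_+)(\widehat{\mathcal C})\Phi_+\big|\le2\epsilon. \tag{C.2}
$$
In the same way,
$$
\big|\mathbf 1_{[1-\gamma/2,\infty)}(W_0)B\Phi_-\big|\le2\epsilon. \tag{C.3}
$$
The residual $e=y-B\Phi$ satisfies $B^*e=P\hat z-\widehat{\mathcal C}\Phi=0$. Thus $W_0e=0$ and $|e|\le1$.

**Restoring the remaining directions.** We use the Davis–Kahan inequality in the following form (Bhatia, 1997, Theorem VII.3.1). Suppose that $E_1$ and $E_2$ are spectral projections of symmetric matrices $W_1$ and $W_2$ for two opposite half-lines at distance $\delta$. Then $\|E_1E_2\|\le\|W_1-W_2\|/\delta$.

By (C.1) and $\mu=\epsilon\gamma$, this gives
$$
\|(I-\Pi)\mathbf 1_{(1+\gamma/2,\infty)}(W_0)\|\le4\epsilon,\qquad \|\Pi\,\mathbf 1_{[0,1-\gamma/2)}(W_0)\|\le4\epsilon.
$$
Combine these bounds with (C.2), (C.3), $|B\Phi_\pm|\le2$ and $|B\Phi_0|\le2\omega$. We obtain
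$$
|\Pi y-B\Phi_+|\le|(I-\Pi)B\Phi_+|+|\Pi B\Phi_-|+|\Pi e|+|B\Phi_0|\le24\epsilon+2\omega.
$$

**Returning to the full sample.** Let $u=\widetilde\Psi_1-\Phi_+$. The last display bounds $|Tu|$. Moreover, $Qu=QT^*f_1(W)y$ has norm at most $\sqrt{2\mu}$. Hence $|TQu|\le2\mu$ and $\|Qu\|_{\rm fit}\le\sqrt2\,\mu$. By (C.1) and $\mu\le\epsilon/2$,
$$
\|u\|_{\rm fit}\le\sqrt2\,|TPu|+\|Qu\|_{\rm fit}\le\sqrt2\,(24\epsilon+2\omega+3\mu)\le37\epsilon+3\omega.
$$
Finally, $\|\widehat\Psi_1-\Phi_+\|_{\rm fit}\le\omega$. $\square$

### C.2. Proof of Proposition 8

The following conventions apply here and in Appendix D. A dataset is specified by a list of $N$ vectors with sum zero, and the curves are $\sqrt N$ times these vectors. Then $\widehat{\mathcal C}$ is the sum of their outer products, and a subsample multiplies the $n$th outer product by $Nw_n$. The responses are $Y_n=\langle x_n,\Psi\rangle$, so that
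$$
\widehat\Psi=\widehat P_R\Psi,\qquad \widetilde\Psi_\tau=\widetilde P_\tau\Psi,\qquad \|Y\|_N=\|\Psi\|_{\rm fit}.
$$
For $m\ge3$, let $e_1,\dots,e_m$ be the standard basis of $\mathbb R^m$. Let $M$ be the positive definite matrix with
$$
M^2=\sum_{i<j}(e_i+e_j)(e_i+e_j)^\top=(m-2)I+\mathbf 1\mathbf 1^\top. \tag{C.4}
$$
Note that $\|M\|^2=2m-2$.

Put $\gamma=1/(8m^2)$ and $v_{ij}=M^{-1}(e_i+e_j)$. By symmetry, $|v_{ij}|^2=m/\binom m2$. For each pair $i<j$, list the four vectors
$$
\tfrac12\Big(\pm\sqrt{(1+\gamma)/\tbinom m2},\ \pm v_{ij}\Big)\in\mathbb R\oplus\mathbb R^m.
$$
Then $\widehat{\mathcal C}=\operatorname{diag}(1+\gamma,I)$ and $G_1=8m^2+1$. Take $\Psi=(1,0)$.

Rescale the weights so that the lower diagonal block $V$ of $\widetilde{\mathcal C}$ has trace $m$. Then $\langle\Psi,\widetilde{\mathcal C}\Psi\rangle=1+\gamma$. Let $\tilde\theta$ be the leading eigenvector of $\widetilde{\mathcal C}$. The assumed accuracy gives $\langle\tilde\theta,\Psi\rangle^2\ge1-2\gamma$. Hence
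$$
\|V\|\le\|\widetilde{\mathcal C}\|\le\frac{1+\gamma}{1-2\gamma}\le1+4\gamma.
$$
Together with $\operatorname{tr}V=m$, this implies $\|V-I\|\le4m\gamma=1/(2m)$. Therefore $\|M(V-I)M\|<1$. If no curve belonging to a pair $i<j$ were retained, the $(i,j)$ entry of this matrix would be $-1$. Every pair must therefore be represented. $\square$

## Appendix D. Proofs for Section 4

### D.1. Proof of Lemma 9

Write
$$
\beta=(y,0),\qquad \beta'=(0,y),\qquad F=H^2+t^2I,\qquad b=(\Gamma^2+t^2I)^{-1}y.
$$
The variational formula for ridge regression gives
$$
t^2\langle\beta,F^{-1}\beta\rangle=\min_v\{|\beta-Hv|^2+t^2|v|^2\}.
$$
Restrict the minimum to $v=(0,v_2)$, for which $Hv=(\Gamma v_2,0)$. This yields
$$
t^2\langle\beta,F^{-1}\beta\rangle\le t^2\langle y,b\rangle. \tag{D.1}
$$

Next take $v=(0,b)$. Direct multiplication gives $Fv=\beta'+\rho$, where $\rho=(A\Gamma b,0)$ is orthogonal to $v$. Therefore
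$$
\langle\beta',F^{-1}\beta'\rangle=\langle v,Fv\rangle-2\langle v,\rho\rangle+\langle\rho,F^{-1}\rho\rangle\ge\langle y,b\rangle+\frac{|A\Gamma b|^2}{\|H\|^2+t^2}. \tag{D.2}
$$

The matrix $t^2F^{-1}$ is a contraction and commutes with $U$. Its quadratic form thus takes the same value at $\beta$ and at $U\beta$. Consequently,
$$
t^2\langle\beta',F^{-1}\beta'\rangle-t^2\langle\beta,F^{-1}\beta\rangle\le2|U\beta-\beta'|.
$$
Combining this with (D.1) and (D.2) proves the lemma. $\square$

### D.2. Proof of Theorem 10

The upper bound is Corollary 6. The last assertion follows from the two bounds, because $\epsilon^{-1/7}\log(1/\epsilon)\le42\epsilon^{-1/6}$.

We first record a lower bound of order $d$ that does not use balance. List the vectors $\pm e_i/\sqrt2$ for $i\le d$, and take $R=d$ and $\Psi=\sum_ie_i$. Then $G_R=1$. The estimator $\widetilde\Psi_\tau$ lies in the span of the retained curves, so (1.1) requires at least $(1-\epsilon^2)d$ of them.

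**One block.** Fix $m\ge3$ and $h\in(0,1]$. With $M$ as in (C.4), set
$$
\gamma_l=\tfrac12e^{-(l-1)h},\qquad \Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_m),\qquad J=M(I-\Gamma^2)^{-1/2}.
$$
Then $\|J\|^2\le3m$. Let $u_0,\dots,u_m$ be the vertices of a regular simplex in $\mathbb R^m$, scaled so that $\sum_ku_k=0$ and $\sum_ku_ku_k^\top=I$. In $\mathbb R^m\oplus\mathbb R^m$, list the vectors
$$
(\Gamma u_k,u_k)\quad(0\le k\le m),\qquad \pm\tfrac1{\sqrt2}\big(J^{-1}(e_i+e_j),0\big)\quad(i<j).
$$
They sum to zero, and
$$
\widehat{\mathcal C}=\begin{pmatrix}I&\Gamma\\ \Gamma&I\end{pmatrix}.
$$
The eigenvalues are $1\pm\gamma_l$. For $R=m$ we have $G_R\le1/\gamma_m\le2e^{mh}$, and the reflection $2\widehat P_R-I$ exchanges the two copies of $\mathbb R^m$. Take $y=\mathbf 1/\sqrt m$ and $\Psi=(y,0)$.

**Claim.** Suppose that $\sum_nw_nx_n=0$ and that, for some $\tau>0$,
$$
\eta:=2|(\widetilde P_\tau-\widehat P_R)\Psi|<\frac{e^{-10/h}}{128m^4}. \tag{D.3}
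$$
Then the subsample has size at least $\binom m2$.

To prove the claim, put $U=2\widetilde P_\tau-I$, so that $\eta=|U(y,0)-(0,y)|$. Every linear relation among the $u_k$ has equal coefficients. The second component of the mean condition therefore forces all the simplex vectors to have the same weight.

This weight is positive, since otherwise $U$ would preserve $\mathbb R^m\oplus\{0\}$ and $\eta$ would equal $\sqrt2$. Rescale the weights and the threshold so that the common multiplier is one. Then
$$
\widetilde{\mathcal C}-I=\begin{pmatrix}A&\Gamma\\ \Gamma&0\end{pmatrix},\qquad JAJ^\top=\sum_{i<j}(s_{ij}-1)(e_i+e_j)(e_i+e_j)^\top,
$$
where $s_{ij}$ is the average multiplier of the two vectors belonging to the pair $i<j$. If the size is below $\binom m2$, some $s_{ij}$ vanishes. Then $\|A\|\ge1/(3m)$, and hence
$$
\frac{\|A\|}{1+\|A\|}\ge\frac1{4m}. \tag{D.4}
$$

Let $Z$ be the $m\times m$ matrix with entries $Z_{lk}=\operatorname{sech}((l-k)h)$. Its $k$th column equals $2\sqrt m\,\gamma_k\Gamma(\Gamma^2+\gamma_k^2I)^{-1}y$. Apply Lemma 9 with $t=\gamma_1,\dots,\gamma_m$. Since $\|H\|+t\le1+\|A\|$, we obtain
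$$
\|AZ\|_{HS}\le2m\sqrt{2\eta}\,(1+\|A\|).
$$
The matrix $Z$ is Toeplitz. By Poisson summation, its symbol satisfies
$$
\sum_{n\in\mathbb Z}\operatorname{sech}(nh)e^{in\vartheta}=\frac\pi h\sum_{j\in\mathbb Z}\operatorname{sech}\Big(\frac{\pi(\vartheta+2\pi j)}{2h}\Big)\ge\frac\pi h\operatorname{sech}\Big(\frac{\pi^2}{2h}\Big)\ge e^{-5/h}
$$
for $|\vartheta|\le\pi$. Thus $Z\succeq e^{-5/h}I$, and so
$$
\frac{\|A\|}{1+\|A\|}\le2m\sqrt{2\eta}\,e^{5/h}.
$$
Under (D.3), this contradicts (D.4). The claim follows.

**Direct sums.** Put $\ell=\log(1/\epsilon)$ and
$$
m=\big\lfloor\min\{d/2,\ \ell\log G/80,\ \epsilon^{-1/6}\}\big\rfloor,\qquad h=40/\ell.
$$
If $m<3$ or $\epsilon\ge2^{-108}$, the minimum in the theorem is bounded by an absolute constant, and the bound of order $d$ suffices. In the remaining case,
$$
h\le1,\qquad 2e^{mh}\le2\sqrt G\le G,\qquad \frac{e^{-10/h}}{128m^4}\ge\frac{\epsilon^{11/12}}{128}>4\epsilon.
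$$

Place $b=\lfloor d/(2m)\rfloor$ copies of the block in mutually orthogonal subspaces. Take $R=bm$, and let $\Psi$ be the sum of the $b$ copies of $(y,0)$. The mean condition and the projections split over the blocks.

Since $\widehat{\mathcal C}\succeq I/2$ and $\|Y\|_N^2=b$, the bound (1.1) implies that the values of $\eta^2$ in the blocks sum to at most $8\epsilon^2b$. At least half of the blocks therefore have $\eta\le4\epsilon$, and the claim applies to each of them. The size is at least $\frac b2\binom m2\ge c\,dm$. $\square$

### D.3. Proof of Theorem 11

**A sign pattern.** The real $m\times m$ matrices of rank at most $r$, where $1\le r\le m/2$, have at most $(Km/r)^{2rm}$ sign patterns in $\{-1,0,1\}^{m\times m}$ (Warren, 1968; Srebro et al., 2005).

Choose independent uniform signs $\sigma_{ij}$ for $i<j$. For a fixed sign pattern of a matrix $L$, Hoeffding's inequality bounds by $\exp\{-\binom m2/8\}$ the probability that fewer than a quarter of the pairs satisfy $\sigma_{ij}L_{ij}\ge0$. By a union bound, there is an absolute $\delta\in(0,1/4)$ such that, for every $m\ge1/\delta$, some choice of signs satisfies
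$$
\#\{i<j:\sigma_{ij}L_{ij}\ge0\}\ge\tfrac14\tbinom m2\qquad\text{whenever }\operatorname{rank}L\le\delta m. \tag{D.5}
$$

Fix such signs and put $b_{ij}=(e_i+\sigma_{ij}e_j)/\sqrt{m-1}$. Then $\sum_{i<j}b_{ij}b_{ij}^\top=I+B$, where $B$ is symmetric with zero diagonal and $B_{ij}=\sigma_{ij}/(m-1)$. In particular, $\|B\|\le1$ and $\|B\|_{HS}\le\sqrt2$.

The matrix $I+B$ is invertible. Indeed, a nonzero null vector $z$ would satisfy $\sigma_{ij}z_iz_j<0$ for all pairs, contrary to (D.5) with $L=zz^\top$. Let $J=(I+B)^{1/2}$, so that $\|J\|\le\sqrt2$ and $\|J-I\|_{HS}\le\sqrt2$.

**One block.** For $0<\gamma\le10^{-3}$, list the vectors
$$
\pm\tfrac1{\sqrt2}(\gamma e_i,e_i)\quad(i\le m),\qquad \pm\sqrt{\tfrac{1-\gamma^2}{2}}\,(J^{-1}b_{ij},0)\quad(i<j).
$$
Then $\widehat{\mathcal C}=I+\gamma S$, where $S$ exchanges the two copies of $\mathbb R^m$. Thus $S=2\widehat P_m-I$.

**Claim.** Let $\eta>0$ satisfy $129\eta^2\le\delta$ and $\gamma\eta\sqrt m\le1/2000$. Put $U=2\widetilde P_\tau-I$ and $E=U-S$. If $\|E\|_{HS}^2\le\eta^2m$, then the subsample has size at least $\frac18\binom m2$.

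To prove the claim, rescale the weights so that $\tau=1$. There is a nonnegative diagonal matrix $D$ such that
$$
\widetilde{\mathcal C}=\begin{pmatrix}(1-\gamma^2)V+\gamma^2D&\gamma D\\ \gamma D&D\end{pmatrix},
$$
where $(JVJ)_{ij}=0$ whenever the pair $i<j$ is not represented in the subsample. Write $H=\widetilde{\mathcal C}-I$ and $e_i'=(0,e_i)$.

*Step 1: most entries of $D$ are close to one.* We have $|(\widetilde{\mathcal C}-D_{ii}I)e_i'|=\gamma D_{ii}$. If $|D_{ii}-1|>10\gamma D_{ii}$, the spectral component of $e_i'$ on the side of the threshold opposite to $D_{ii}$ has norm below $0.1$. Then $Ue_i'$ is within $0.2$ of $\pm e_i'$, and so $|Ee_i'|>1$.

There are at most $\eta^2m$ such indices. Call the others good. They satisfy $D_{ii}\le2$ and $|D_{ii}-1|\le20\gamma$. Hence
$$
D=I+D_1+D_2,\qquad \|D_1\|\le20\gamma,\qquad \operatorname{rank}D_2\le\eta^2m, \tag{D.6}
$$
with $D_1$ and $D_2$ diagonal.

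*Step 2: $H$ is small apart from a low rank term.* Let $\Pi$ project onto the span of the good vectors $e_i'$. Their images under $H$ are orthogonal and have norm at most $21\gamma$, so $\|H\Pi\|\le21\gamma$. Since $U$ commutes with $H$, the matrix $O=\Pi+U\Pi U$ satisfies $\|HO\|\le42\gamma$. Moreover,
$$
\|O-I\|_{HS}\le\|\Pi+S\Pi S-I\|_{HS}+2\|E\|_{HS}\le4\eta\sqrt m.
$$
Thus at most $64\eta^2m$ eigenvalues of $O$ are below $1/2$. Setting $H_1=H\,\mathbf 1_{[1/2,\infty)}(O)$ gives
$$
H=H_1+H_2,\qquad \|H_1\|\le84\gamma,\qquad \operatorname{rank}H_2\le64\eta^2m.
$$

*Step 3: comparison with the sign pattern.* The relation $HU=UH$ reads $HS-SH=EH-HE$. The upper right block of its left side is $(1-\gamma^2)(V-D)$. By Step 2,
$$
V-D=F_1+L_1,\qquad \|F_1\|_{HS}\le170\gamma\eta\sqrt m,\qquad \operatorname{rank}L_1\le128\eta^2m.
$$
Together with (D.6), this gives $JVJ=I+B+D_1+F+L$, where
$$
L=J(D_2+L_1)J,\qquad F=(JD_1J-D_1)+JF_1J.
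$$
Here $\operatorname{rank}L\le\delta m$ and $\|F\|_{HS}\le70\gamma+340\gamma\eta\sqrt m<1/4$.

Suppose that the size is below $\frac18\binom m2$. By (D.5), at least $\frac18\binom m2$ pairs are unrepresented and satisfy $\sigma_{ij}L_{ij}\ge0$. For each of them,
$$
|F_{ij}|=|B_{ij}+L_{ij}|\ge\frac1{m-1}.
$$
This gives $\|F\|_{HS}^2\ge1/16$, a contradiction. The claim follows.

**Direct sums.** Let $\gamma=1/G$ and $\eta=K_1\epsilon$, where the absolute constant $K_1>4$ is fixed below. Set
$$
m=\big\lfloor\min\{d/2,\ (2000\gamma\eta)^{-2}\}\big\rfloor,\qquad b=\lfloor d/(2m)\rfloor.
$$
For sufficiently large $d$, $G$ and $1/\epsilon$, all the conditions of the claim hold. Take $b$ orthogonal copies of the block, with total dimension $d'=2bm$, and let $R=bm$. Then $G_R\le G$.

Consider a subsample of size at most $\frac b{16}\binom m2$. This number is at least $c\,d\min\{d,G^2/\epsilon^2\}$. At least half of the blocks contain fewer than $\frac18\binom m2$ retained curves. By the claim, $X_\tau=\widetilde P_\tau-\widehat P_R$ satisfies
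$$
\|X_\tau\|_{HS}^2\ge\eta^2d'/16\qquad\text{for all }\tau>0. \tag{D.7}
$$
Hence $\|X_\tau\|\ge\eta/4>\epsilon$, which proves part 1.

**A random response.** Fix such a subsample, and let $\Psi$ be standard Gaussian in $\mathbb R^{d'}$. With probability at least $0.95$, we have $|\Psi|^2\le20d'$. On this event, (1.1) implies
$$
|X_\tau\Psi|^2\le a:=40\epsilon^2d'.
$$
By (D.7), $\|X_\tau\|_{HS}^2\ge\Lambda a$ with $\Lambda=K_1^2/640$.

For each integer $j$, at most one of the projections $\widetilde P_\tau$ has rank $R+j$. The singular values $s_i$ of the corresponding $X_\tau$ lie in $[0,1]$, and at least $|j|$ of them equal one. With $t=\max\{1,1/a\}$, Markov's inequality gives
$$
\mathbb P(|X_\tau\Psi|^2\le a)\le e^{ta}\Theta^{-1/2},\qquad \Theta=\prod_i(1+2ts_i^2)\ge3^{|j|}.
$$
If $a\le1$, then $ta=1$ and $\Theta\ge2\Lambda$. If $a>1$, then $t=1$ and $\Theta\ge3^{\Lambda a}$, because $1+2x\ge3^x$ on $[0,1]$. For $\Lambda\ge4$, the probability is therefore at most
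$$
3^{-|j|/4}\,e\max\{(2\Lambda)^{-1/4},\ 3^{-\Lambda/4}\}.
$$
Fix $K_1$ so large that these bounds sum over $j\in\mathbb Z$ to at most $0.05$.

For every fixed subsample of the stated size, (1.1) thus fails for all $\tau$ with probability at least $0.9$ over $\Psi$. A design that depends only on the curves is independent of $\Psi$. By Fubini's theorem, some fixed $\Psi$ makes it fail with probability at least $0.9$. This proves part 2. $\square$

## References

Batson, J., Spielman, D. A. and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. *SIAM Journal on Computing* 41.

Beckermann, B. and Townsend, A. (2017). On the singular values of matrices with displacement structure. *SIAM Journal on Matrix Analysis and Applications* 38.

Bhatia, R. (1997). *Matrix Analysis*. Springer.

Boutsidis, C., Drineas, P. and Magdon-Ismail, M. (2013). Near-optimal coresets for least-squares regression. *IEEE Transactions on Information Theory* 59.

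Chen, X. and Price, E. (2019). Active regression via linear-sample sparsification. *COLT*.

Cohen, M. B., Musco, C. and Musco, C. (2017). Input sparsity time low-rank approximation via ridge leverage score sampling. *SODA*.

Cohen, M. B., Nelson, J. and Woodruff, D. P. (2016). Optimal approximate matrix product in terms of stable rank. *ICALP*.

Deville, J.-C. and Särndal, C.-E. (1992). Calibration estimators in survey sampling. *Journal of the American Statistical Association* 87.

Friedland, O. (2026). Variational sparsification, functional Helly theorems, and distance to the cube. arXiv:2610.36917.

Frostig, R., Musco, C., Musco, C. and Sidford, A. (2016). Principal component projection without principal component analysis. *ICML*.

Güttel, S. (2013). Rational Krylov approximation of matrix functions: numerical methods and optimal pole selection. *GAMM-Mitteilungen* 36.

Hall, P. and Horowitz, J. L. (2007). Methodology and convergence rates for functional linear regression. *Annals of Statistics* 35.

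He, S. and Yan, X. (2021). Functional principal subspace sampling for large scale functional data analysis. arXiv:2109.03397.

Jambulapati, A., Reis, V. and Tian, K. (2024). Linear-sized sparsifiers via near-linear time discrepancy theory. *SODA*.

Jin, Y. and Sidford, A. (2019). Principal component projection and regression in nearly linear time through asymmetric SVRG. *NeurIPS*.

Kacham, P. and Woodruff, D. P. (2020). Optimal deterministic coresets for ridge regression. *AISTATS*.

Lau, L. C., Wang, R. and Zhou, H. (2024). Spectral sparsification by deterministic discrepancy walk. arXiv:2408.06146.

Maalouf, A., Jubran, I. and Feldman, D. (2019). Fast and accurate least-mean-squares solvers. *NeurIPS*.

Mor-Yosef, L. and Avron, H. (2019). Sketching for principal component regression. *SIAM Journal on Matrix Analysis and Applications* 40.

Newman, D. J. (1964). Rational approximation to $|x|$. *Michigan Mathematical Journal* 11.

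Petz, D. (2003). Monotonicity of quantum relative entropy revisited. *Reviews in Mathematical Physics* 15.

Reis, V. and Rothvoss, T. (2020). Linear size sparsifier and the geometry of the operator norm ball. *SODA*.

Srebro, N., Alon, N. and Jaakkola, T. (2005). Generalization error bounds for collaborative prediction with low-rank matrices. *Advances in Neural Information Processing Systems* 17.

Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society* 133.
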